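# Bias and Variance Under White-Box Attacks: How Far Can One Be Traded for the Other?

Claude

*Autonomous unpublished manuscript*

## Abstract

Aboutalebi et al. expanded the bias and variance of a perturbed predictor to first order, for perturbations that do not depend on the trained model. We remove both restrictions. For mean squared error (MSE) and cross-entropy, we characterize exactly which mean predictions and variances a white-box attacker can produce at any radius. We then optimize over the learner. For Hölder regression on a grid with Gaussian noise, we determine up to constant factors the least adversarial bias of any learning algorithm, for every variance budget, radius, sample size, smoothness and dimension. Against model-independent attacks, reducing the bias costs polynomial variance. Against white-box attacks, the cost becomes exponential below an explicit critical bias. For Lipschitz targets there is a further logarithmic loss that no variance budget removes, and we find its exact order. An explicit nonlinear learner attains the bounds.

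## 1 Introduction

Small, deliberately chosen changes of an input can severely degrade a trained predictor [17]. Standard attacks such as FGSM [10] and PGD [14] are *white-box*: they compute the perturbation from the trained model, so it depends on the training set.

The decomposition of Geman et al. [8] separates systematic error from sensitivity to the training set. Aboutalebi et al. [1] carried it to perturbed inputs and obtained first-order corrections to both terms. Their derivation holds the perturbation fixed while averaging over training sets, so it does not cover white-box attacks. Yu et al. [18, Appendix A] later measured adversarial bias and variance on deep networks and found the bias to be the larger term.

A decomposition does not say which combinations of its terms a learner can achieve. For clean inputs, Low [12] and Derumigny and Schmidt-Hieber [4] proved trade-offs that bind every estimator. For attacked inputs, Peng and Yang found the minimax rate of the total risk over Hölder classes [15] and showed that interpolation can damage it [16]. To our knowledge, the optimal trade-off between the two terms under attack has not been determined. Our contributions are the following.

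- We give exact forms of the MSE and cross-entropy theorems of [1], valid for all attacks and radii, with a necessary and sufficient condition for a mean and a variance to be attainable (Theorems 2 and 3).
- Our main result gives the least adversarial bias at each variance budget, over all learners, with matching upper and lower bounds (Theorem 4).
- We deduce an exponential separation between white-box attacks and the attacks covered by [1].
- We construct a learner that attains the trade-off, and show that linear learners cannot attain all of it.

The mechanism is simple. By choosing the larger or the smaller of two nearby predictions, an attacker turns the expected *absolute* slope of the model into bias. Noise in the slope therefore does not average out. The learner can respond by making its slope small on most training sets and very large on a few, which costs exponential variance.

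## 2 Methodology

We first fix the learner and describe what the attacker can do under each loss. We then let the learner vary.

### 2.1 Notation

The symbol $\mathcal D$ stands for the training set together with the learner's random seed. The target is $f$, the trained predictor is $\hat f$, and $\bar f=\mathbb E\hat f$. Predictors are jointly measurable in the input and in $\mathcal D$.

Let $\mathbb B=[-\delta,\delta]^d$. An *attack* is a measurable $\mathbb B$-valued function $\beta$ of the test input $x$, of $\mathcal D$, and of an independent uniform seed. It is *oblivious* if it depends on $x$ alone. Unsubscripted expectations and variances are over $\mathcal D$ and this seed. With $Z=\hat f(x+\beta)$, put
$$
\mathsf{Bias}(\beta)=\mathbb E_x\big(f(x)-\mathbb EZ\big)^2,\qquad \mathsf{Var}(\beta)=\mathbb E_x\operatorname{Var}Z. \tag{1}
$$
As in [1], the bias is a squared quantity. We call $\mathsf{Var}(0)$ the *clean variance*.

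Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the dimension $d$ and the smoothness $s$ introduced below.

### 2.2 Case I: Regression with MSE Loss

The test response is $y=f(x)+\gamma$, where $\gamma$ is independent, centered, and has variance $\sigma_\gamma^2$. Our starting point is the following result.

**Theorem 1 (Aboutalebi et al. [1, Theorem 2]).** *For an oblivious attack, to first order in $\beta$,*
$$
\mathbb E_{x,\mathcal D,\gamma}(y-Z)^2\approx \mathbb E_x(f-\bar f-c_x)^2+\mathsf{Var}(0)+\mathbb E_{x,\mathcal D}\,c_x'+\sigma_\gamma^2, \tag{2}
$$
*where $c_x=\nabla\bar f^{\,T}\beta$ and $c_x'=2(\hat f-\bar f)(\nabla\hat f-\nabla\bar f)^T\beta$.*

Obliviousness is implicit in [1], and it is needed. Take $f=0$, $x=0$ and $\hat f(z)=1+\xi z$, where $\xi$ is a fair sign. The FGSM attack $\beta=\delta\xi$ gives $c_x=c_x'=0$, yet it raises the bias from $1$ to $(1+\delta)^2$.

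To treat all attacks, fix $x$ and define
$$
R_+(t)=\mathbb E\max_{z\in\mathbb B}\big(t-\hat f(x+z)\big)^2,\qquad R_-(t)=\mathbb E\min_{z\in\mathbb B}\big(t-\hat f(x+z)\big)^2 .
$$

**Theorem 2.** *Let $\hat f$ be continuous on $x+\mathbb B$, with $R_+(0)<\infty$. An attack with $\mu=\mathbb EZ$ and $v=\operatorname{Var}Z$ has expected loss $(f(x)-\mu)^2+v+\sigma_\gamma^2$ at $x$. A pair $(\mu,v)$ arises from some attack if and only if*
$$
R_-(t)\le (t-\mu)^2+v\le R_+(t)\qquad\text{for all }t\in\mathbb R. \tag{3}
$$

**Proof:** Expanding the square gives the loss. For (3) we use Aumann's theorem [2; 3, Chapter 8]. Let $S$ be a nonempty random compact subset of $\mathbb R^k$ on an atomless probability space, with $\mathbb E\max_{w\in S}|w|<\infty$. Then the expectations of its measurable selections form a compact convex set with support function $a\mapsto\mathbb E\max_{w\in S}a^Tw$.

The attacker's seed makes our space atomless. Take $S=\{(w,w^2):w\in\hat f(x+\mathbb B)\}$. By Filippov's measurable selection lemma [3, Chapter 8], its selections are exactly the pairs $(Z,Z^2)$ produced by attacks. Condition (3) lists the support inequalities for $(\mu,\mu^2+v)$ in the directions $\pm(-2t,1)$. Positive multiples of these directions are dense and the support function is continuous, so these inequalities imply all the others. ∎

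**Corollary I:** The largest bias at $x$ is produced by always maximizing, or always minimizing, $\hat f$ over $x+\mathbb B$.

**Corollary II:** The largest variance at $x$ is $\min_tR_+(t)$. Among attacks that leave the mean prediction unchanged, it is $\inf_t\{R_+(t)-(t-\bar f(x))^2\}$.

Corollary I holds because those two attacks give the extreme values of $\mu$. The first part of Corollary II is the minimax theorem applied to $\operatorname{Var}Z=\min_t\mathbb E(Z-t)^2$ on the compact convex set above. The second part follows from (3), since the zero attack already has mean $\bar f(x)$. It gives the exact strength of mean-preserving attacks, a form of the variance-only attacks suggested in [1].

Suppose also that $\hat f$ is differentiable at $x$ and has a square-integrable Lipschitz constant near $x$. Dominated convergence gives, uniformly over attacks,
$$
\mu=\bar f+\mathbb E[\nabla\hat f^T\beta]+o(\delta),\qquad v=\operatorname{Var}\hat f+2\,\mathbb E[(\hat f-\bar f)\nabla\hat f^T\beta]+o(\delta).
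$$
For oblivious attacks the corrections are $c_x$ and $\mathbb Ec_x'$, as in (2).

### 2.3 Case II: Classification with Cross-Entropy Loss

Let $\hat\pi$ be the predicted distribution over $k$ classes, and let $\pi$ be the one-hot label of $x$. Following Heskes [11], define the mean prediction and the variance of an attack by
$$
\pi_i^*\propto\exp\mathbb E\log\hat\pi_i(x+\beta),\qquad v=\mathbb E\,D_{KL}\big(\pi^*\,\|\,\hat\pi(x+\beta)\big).
$$
For $p\in\mathbb R^k$, let $R_+(p)$ and $R_-(p)$ be the expected maximum and minimum over $z\in\mathbb B$ of $-\sum_ip_i\log\hat\pi_i(x+z)$.

**Theorem 3.** *Suppose each $\log\hat\pi_i$ is continuous on $x+\mathbb B$, with integrable maximum modulus. Every attack has expected loss $D_{KL}(\pi\|\pi^*)+v$ at $x$. A positive probability vector $\pi^*$ and a number $v$ arise from some attack if and only if*
$$
R_-(p)\le v-\sum_ip_i\log\pi_i^*\le R_+(p)\qquad\text{for all }p\in\mathbb R^k\text{ with }\sum_ip_i=1. \tag{4}
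$$

**Proof:** The definitions give $\mathbb E\log\hat\pi_i(x+\beta)=\log\pi_i^*-v$. This proves the loss formula and shows that $(\pi^*,v)$ and $\mathbb E\log\hat\pi(x+\beta)$ determine each other. Apply Aumann's theorem to $S=-\log\hat\pi(x+\mathbb B)$. Positive multiples of the directions $\pm p$ in (4) are dense, so the preceding argument applies. ∎

**Corollary III:** The largest variance at $x$ is $\min_p\mathbb E\max_{z\in\mathbb B}D_{KL}(p\|\hat\pi(x+z))$, with the minimum over probability vectors.

Indeed, $\mathbb ED_{KL}(p\|\hat\pi(x+\beta))=D_{KL}(p\|\pi^*)+v$, and we can exchange minimum and maximum as in the redundancy–capacity theorem.

### 2.4 The Optimal Trade-off over All Learners

We return to MSE. The test input is uniform on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The learner observes
$$
y_i=f(x_i)+\gamma_i,\qquad i=1,\dots,m,
$$
at fixed design points, with independent standard normal errors.

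The target lies in the Hölder ball $\mathcal H^s$, $s>0$. With $r=\lceil s\rceil-1$, this means that its derivatives of order at most $r$ are bounded by $1$, and those of order $r$ are $(s-r)$-Hölder with constant $1$. Thus $s=1$ is the Lipschitz case.

For $0<\delta\le1$ and a variance budget $V>0$, set
$$
\kappa=2s+d+2,\qquad h_0=\Big(\frac{\delta^2}{m}\Big)^{1/\kappa},\qquad V_0=\frac1{mh_0^d},\qquad L=\log\Big(e+\frac V{V_0}\Big).
$$
Also set $\ell=\log\big(e^e+m^{-1/(d+2)}/\delta\big)$ and
$$
\rho=\begin{cases}\delta^{s\wedge1},&s\ne1,\\ \delta\log\ell,&s=1,\ d=1,\\ \delta\,\ell\log\ell,&s=1,\ d\ge2.\end{cases}
$$
The trade-off is described by
$$
\Psi(V)=\min\Big\{1,\ \ m^{-s/d}+(mV)^{-s/d}+\Big(\frac{\delta^2}{mL}\Big)^{s/\kappa}+\rho\Big\}. \tag{5}
$$

**Theorem 4.** *Let $s>0$, $d,m\ge1$, $0<\delta\le1$ and $V>0$.*

*(a) For any design points, every learner whose clean variance is at most $V$ for all $f\in\mathcal H^s$ satisfies*
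$$
\sup_{f\in\mathcal H^s}\ \sup_\beta\ \mathsf{Bias}(\beta)\ge c\,\Psi(V)^2 .
$$

*(b) On the regular grid with $m=n^d$ points, there is a learner such that, for all $f\in\mathcal H^s$ and all attacks,*
$$
\mathsf{Var}(0)\le V,\qquad \mathsf{Bias}(\beta)\le C\,\Psi(V)^2,\qquad \mathsf{Var}(\beta)\le C\big(V+\delta^{2(s\wedge1)}\big).
$$

**Proof:** See Section 6, which also proves the next two corollaries.

**Corollary IV:** If only oblivious attacks are allowed, the least worst-case bias on the grid at clean variance $V$ has order
$$
\min\{1,\ m^{-s/d}+(mV)^{-s/d}+\delta^{s\wedge1}\}^2.
$$

**Corollary V:** Suppose a learner has bias at most $b^2$ for all targets and attacks, where $0<b\le c$. Then its worst-case clean variance satisfies
$$
V\ge\frac{c}{m\,b^{d/s}}\exp\Big(\frac{c\,\delta^2}{m\,b^{\kappa/s}}\Big). \tag{6}
$$
If the learner is a fixed linear function of the responses and has finite clean variance, then $b\gtrsim h_0^s$, however large that variance is.

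We now describe the learner in (b). Fix a smooth even function $\chi$ on $\mathbb R^d$ that equals $1$ for $\|\xi\|_\infty\le1/4$ and vanishes for $\|\xi\|_\infty\ge1/2$. Define
$$
K_t(x)=\sum_{k\in\mathbb Z^d}\chi(tk)e^{2\pi ik^Tx},\qquad \tilde f_t(x)=\frac1m\sum_iy_iK_t(x-x_i).
$$
Lemma 2 below constructs, for each $q\ge2$, a finitely supported signed measure $\nu_q$ on $[-q,q]$ with
$$
\int e^{|\lambda|}\,d|\nu_q|\le C\log q,\qquad \Big|\int e^{\lambda\theta}\,d\nu_q-\theta\Big|\le C|\theta|e^{-q}\quad(|\theta|\le1). \tag{7}
$$
The learner splits the gradient of $\tilde f_h$ into frequency bands. It replaces each band by a statistic with nearly the same mean and a controlled absolute mean, and then integrates. The constants $C_0$ and $C_*\ge1$ are fixed in the proof.

**Algorithm 1: Learning with small adversarial bias**

*Input:* the responses on the grid, and $s,\delta,V$.

1. Set $h=C_*\Psi(V)^{1/s}$, $\Lambda=h^s/\delta$ and $X=(h_0/h)^\kappa$. If $h\ge1$, return $0$. Otherwise, if $X\le1$, return $\tilde f_h$.
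2. Set $J=\lfloor(\log_2X)/(d+2)\rfloor$ and $t_j=2^jh$. Starting from $j=0$, cut $[0,J]$ into consecutive bands $[j,j']$. Use $j'=j+1$ if $d\ge2$, and $j'=\min\{J,(j+2)^2\}$ if $d=1$. There are no bands if $J=0$.
3. For each band, set
$$
q=(s+2)j',\qquad A=C_0\max\{t_j^{s-1},t_{j'}^{s-1}\},\qquad a=A+2^{-j}\Lambda,
$$
$$
R=\nabla\Delta^{-1}(K_{t_j/2}-K_{2t_{j'}}),\qquad W=\nabla(\tilde f_{t_j}-\tilde f_{t_{j'}}).
$$
The variances $\sigma_l^2(x)=\operatorname{Var}W_l(x)$ do not depend on $f$. Compute
$$
\Gamma_l(x)=a\int\exp\Big(\frac{\lambda W_l(x)}a-\frac{\lambda^2\sigma_l^2(x)}{2a^2}\Big)\,d\nu_q(\lambda),\qquad l=1,\dots,d.
$$
4. Return $\hat f=\tilde f_{t_J}+\sum_{\text{bands}}\sum_lR_l*\Gamma_l$.

## 3 Results & Discussion

### 3.1 Relation to Known Rates

The term $(mV)^{-s/d}$ in (5) is a clean trade-off of the kind proved in [4, 12]. Moreover,
$$
\inf_V\{\Psi(V)^2+V\}\asymp m^{-2s/(2s+d)}+\delta^{2(s\wedge1)}.
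$$
The lower bound comes from the terms $(mV)^{-s/d}$ and $\rho$. For the upper bound, take $V=m^{-2s/(2s+d)}$. Then use $h_0\le\max\{\delta,m^{-1/(2s+d)}\}$ and, when $s=1$, $\rho\lesssim\delta+m^{-1/(d+2)}$.

This is the rate that Peng and Yang [15] obtained for random designs, and it corresponds to one point of our curve. The term containing $L$ and the logarithms in $\rho$ do not affect that point. They govern how far the bias can be pushed below the total risk.

### 3.2 An Example

Let $s=d=1$ and $\delta=m^{-1/2}$. The attack is too small to change the minimax risk $m^{-2/3}$. It nevertheless changes the order of the least attainable $\sqrt{\mathsf{Bias}}$.

| Variance budget | Oblivious attacks | White-box attacks |
|---|---|---|
| $m^{-2/3}$ | $m^{-1/3}$ | $m^{-1/3}$ |
| from $m^{-1/2}$ to $m^{100}$ | $m^{-1/2}$ | $m^{-2/5}(\log m)^{-1/5}$ |
| $\exp(m^{1/4})$ | $m^{-1/2}$ | $m^{-9/20}$ |
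| arbitrarily large | $m^{-1/2}$ | $m^{-1/2}\log\log m$ |

## 4 Conclusion

We replaced the first-order formulas of [1] by exact descriptions that cover white-box attacks, and determined the order of the optimal trade-off in Hölder regression. Theorem 4 assumes Gaussian noise of known variance, and its upper bound uses a grid and known $s$ and $\delta$. We have not determined the optimal trade-off for random designs or for cross-entropy, nor the dependence of the constants on $d$.

## 5 Broader Impact

Measuring bias with perturbations shared across training runs can understate the bias under white-box attack by a power of the sample size. Robustness evaluations should therefore recompute the attack for each trained model. Algorithm 1 serves to identify a limit. At large variance budgets its predictions have heavy tails, and we do not recommend it for deployment.

## 6 Theorems and Derivations

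### 6.1 Two Lemmas

Let $d'=\min(d,2)$ and $\psi(z)=\operatorname{sign}(z_1-\frac12)$ on $(0,1)^d$. For a dyadic cube $I\subset(0,1)^{d'}$, let $\psi_I$ be the copy of $\psi$ on $I\times(0,1)^{d-d'}$ obtained by rescaling the first $d'$ coordinates. Its height is unchanged, and it is zero elsewhere. Level $j$ consists of the cubes of side $2^{-j}$.

The first lemma is a Haar form of a known Sobolev–Besov embedding, associated with Bourgain and Kolyada. Using such an inequality to add lower bounds across scales follows work on the $L_1$-distortion of earth mover distance [6, 7].

**Lemma 1.** *For $d\ge2$ and $v\in W^{1,1}((0,1)^d)$,*
$$
\sum_{j\ge0}2^j\Big(\sum_{I\text{ of level }j}\langle v,\psi_I\rangle^2\Big)^{1/2}\le C\|\nabla v\|_1 .
$$

**Proof:** Integrating out the last $d-2$ variables reduces to $d=2$. By the coarea formula and Minkowski's inequality, it suffices to bound the left side by $CP$ when $v=\mathbf 1_E$ and $E$ has perimeter $P$ in the open square. Passing to the complement, assume $|E|\le1/2$. The relative isoperimetric inequality then gives $|E|\le CP^2$.

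At level $j$, put $a_I=2^j|\langle\mathbf 1_E,\psi_I\rangle|$. Then $a_I\le2^{-j}$ and $\sum a_I\le2^j|E|$. The Poincaré inequality on each $I$ gives $\sum a_I\le CP$. Hence
$$
\Big(\sum a_I^2\Big)^{1/2}\le C\min\{\sqrt{2^{-j}P},\,2^jP^2\}.
$$
Sum the first bound over $2^{-j}\le P$ and the second over $2^{-j}>P$. ∎

**Lemma 2.** *For each $q\ge2$, some finitely supported signed measure $\nu_q$ on $[-q,q]$ satisfies (7).*

**Proof:** Let $\Omega(z)$ be the multiple of $\exp(-\cosh(z/2))$ with integral $1$ on $\mathbb R$. Since $\cos(3/2)>0$,
$$
|\Omega(z)|\le C\exp(-ce^{|\Re z|/2})\qquad\text{for }|\Im z|\le3.
$$
Shifting the contour shows that the real even function $\hat\Omega(\lambda)=\int\Omega(t)e^{i\lambda t}dt$ satisfies $|\hat\Omega(\lambda)|\le Ce^{-3|\lambda|}$.

Put $r=4\log q$. Let $\Theta$ be the triangular wave of period $4r$ that equals $t$ on $[-r,r]$. Its Fourier series is $\sum_{k\ge0}\alpha_k\sin(\lambda_kt)$, with $\lambda_k=(2k+1)\pi/(2r)$ and $\sum|\alpha_k|=r$. For real $z$, and by analytic continuation for complex $|z|\le1$,
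$$
\sum_k\alpha_k\hat\Omega(\lambda_k)\sin(\lambda_kz)-z=\int\Omega(z-t)\big(\Theta(t)-t\big)\,dt .
$$
Since $|\Theta(t)-t|\le2|t|\mathbf 1_{|t|>r}$, the right side has modulus at most $Ce^{-cq^2}$ on the unit disc. The terms with $\lambda_k>q$ contribute at most $Cre^{-2q}$ there.

After deleting those terms, the left side is bounded by $Ce^{-q}$ on the disc and vanishes at $0$. Schwarz's lemma improves the bound to $C|z|e^{-q}$. Take $z=i\theta$, and give $\nu_q$ mass $\pm\alpha_k\hat\Omega(\lambda_k)/2$ at $\pm\lambda_k$ for each $\lambda_k\le q$. This proves the second bound in (7). The first follows from $\sum|\alpha_k\hat\Omega(\lambda_k)|e^{\lambda_k}\le Cr$. ∎

### 6.2 Proof of Theorem 4(a)

Suppose the bias is at most $b^2$ for all targets and attacks. We show that $b$ dominates each of the four terms in (5), up to constants. We may assume that $b$ is below a small constant. Note that $\mathbb E\|\hat f\|_2^2\le V+(1+b)^2$.

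**Step 1: smoothing.** Constant attacks give $\|\bar f(\cdot+z)-f\|_2\le b$ for every $z\in\mathbb B$. Next consider the two attacks that select the larger and the smaller of $\hat f(x)$ and $\hat f(x+\delta e_l)$. Their mean predictions differ by $\mathbb E|\hat f(x+\delta e_l)-\hat f(x)|$, so this function has $L^2$ norm at most $2b$.

Let $u(x)=\delta^{-d}\int_{[0,\delta]^d}\hat f(x+z)\,dz$. Its weak derivative $\partial_lu$ is an average of translates of $\delta^{-1}(\hat f(\cdot+\delta e_l)-\hat f)$. By Minkowski's inequality, for every target,
$$
\|\mathbb Eu-f\|_2\le b,\qquad \mathbb E\|u-\mathbb Eu\|_2^2\le V,\qquad \big\|\mathbb E|\partial_lu|\big\|_2\le 2b/\delta . \tag{8}
$$
Only the last bound uses a white-box attack.

**Step 2: the terms $\delta^{s\wedge1}$ and $m^{-s/d}$.** The constant attacks also give $\|f(\cdot+te_1)-f\|_2\le2b$ for $0\le t\le\delta$. Apply this to $f(x)=ck^{-s}\cos(2\pi k\,e_1^Tx)$. Use $k=1$ and $t=\delta/2$ if $s\ge1$. Use $k=\lceil1/\delta\rceil$ and $t=1/(2k)$ otherwise. We obtain $b\gtrsim\delta^{s\wedge1}$.

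Fix $\Phi\in C_c^\infty((0,1)^d)$ such that $\varphi=\partial_1\Phi$ has $\|\varphi\|_2=1$. For integer $1/h$, partition the torus into cubes $Q$ of side $h$. Let $\varphi_Q$ and $\Phi_Q$ be the rescaled copies on $Q$, with unchanged height. For a suitable $c_1>0$,
$$
f_\theta=\sum_Q\theta_Q\varphi_Q\in\mathcal H^s\qquad\text{whenever }0\le\theta_Q\le a:=c_1h^s.
$$
If $1/h=\lceil(2m)^{1/d}\rceil$, at least half of the cubes contain no design point. Set $\theta_Q=a$ on those cubes and $0$ elsewhere. Then $f_\theta$ and $0$ generate the same data, so $\|f_\theta\|_2\le2b$. Hence $b\gtrsim m^{-s/d}$.

**Step 3: the terms involving $V$.** Now choose an integer $1/h$ with $a\ge4\pi b$ and $h^s\asymp b$. Put
$$
T_Q=h^{-d}\int u\,\varphi_Q=-h^{1-d}\int\Phi_Q\,\partial_1u .
$$
For every $\theta$, Bessel's inequality, Cauchy–Schwarz and (8) give
$$
\operatorname*{avg}_Q(\mathbb E_\theta T_Q-\theta_Q)^2\le b^2,\qquad \operatorname*{avg}_Q\operatorname{Var}_\theta T_Q\le V,\qquad \operatorname*{avg}_Q(\mathbb E_\theta|T_Q|)^2\le C\Big(\frac{hb}\delta\Big)^2. \tag{9}
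$$

As in the van Trees method [9], draw the $\theta_Q$ independently with density $w(t)=(2/a)\sin^2(\pi t/a)$ on $[0,a]$. It vanishes at both ends, and $\int (w')^2/w=4\pi^2/a^2$. Write $\mathbf A$ for the average over $Q$ and $\theta$. The map $\theta\mapsto\mathbb E_\theta T_Q$ is smooth, because $T_Q$ is square integrable and the likelihood is Gaussian. Integration by parts yields
$$
\mathbf A\,\partial_{\theta_Q}\mathbb E_\theta T_Q=1-\mathbf A\Big[(\mathbb E_\theta T_Q-\theta_Q)\frac{w'}w(\theta_Q)\Big]\ge1-\frac{2\pi b}a\ge\frac12 .
$$

On the other hand, $\partial_{\theta_Q}\mathbb E_\theta T_Q=\sqrt{N_Q}\,\mathbb E_\theta[T_Q\xi_Q]$, where $N_Q=\sum_i\varphi_Q(x_i)^2$ and the normalized score $\xi_Q$ is standard normal. The derivative is zero if $N_Q=0$. For any design, $\operatorname{avg}_QN_Q\le Cmh^d$.

For $t\ge0$, the variable $\xi_Q\mathbf 1_{|\xi_Q|>t}$ is centered and has $L^2$ norm at most $2e^{-t^2/8}$. Therefore
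$$
\mathbb E_\theta[T_Q\xi_Q]\le t\,\mathbb E_\theta|T_Q|+2e^{-t^2/8}\sqrt{\operatorname{Var}_\theta T_Q}.
$$
Cauchy–Schwarz and (9) now give
$$
\frac12\le C\sqrt{mh^d}\,\Big(t\,\frac{hb}\delta+e^{-t^2/8}\sqrt V\Big)\qquad\text{for all }t\ge0. \tag{10}
$$
Choose $t$ so that the first summand contributes $1/4$. Then $t^2\asymp(h_0/h)^\kappa$, and
$$
V\ge\frac c{mh^d}\exp\big(c(h_0/h)^\kappa\big). \tag{11}
$$
In particular $h\gtrsim(mV)^{-1/d}$. If $h\le h_0$, then (11) gives $V/V_0\ge c\exp(c(h_0/h)^\kappa)$, so $(h_0/h)^\kappa\lesssim L$. The last bound is trivial if $h>h_0$. Since $b\asymp h^s$, both terms follow. This completes the proof for $s\ne1$.

**Step 4: localization for $s=1$.** Let $H=1/\lceil m^{1/(d+2)}\rceil$ and $J=\lfloor\frac13\log_2(H/\delta)\rfloor$. If $J$ is below a constant, then $\rho\lesssim\delta$ and Step 2 suffices. So assume $J$ is large, in which case $\ell\asymp J$. We may also assume $b/\delta\le J^2$, since otherwise $b\gtrsim\rho$ already. Then $b/H\le J^28^{-J}\le4^{-J}$.

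Fix $\phi\in C_c^\infty((0,1)^d)$ with $\langle\phi,\psi\rangle=1$, and define $\phi_I$ in the same way as $\psi_I$. For a level $j\in[J/2,J]$ and signs $\eta=(\eta_I)$ on that level, put
$$
g_{j,\eta}=c_22^{-j}\sum_I\eta_I\phi_I,\qquad T_{j,\eta}(v)=c_2^{-1}2^j\sum_I\eta_I\langle v,\psi_I\rangle .
$$
Choose $c_2$ so that $g_{j,\eta}$ and its gradient are bounded by $1$. Then
$$
T_{j,\eta}(g_{j,\eta})=1,\qquad |T_{j,\eta}(v)|\le C2^J\|v\|_1,\qquad |T_{j,\eta}(v)|\le C\|\nabla v\|_1 . \tag{12}
$$
The last bound is the Poincaré inequality in the first coordinate.

Let $\Pi$ be the following law on functions. With probability $1/2$ the function is zero. Otherwise it is $\theta g_{j,\eta}$, with $j$, $\eta$ and $\theta\in[-1,1]$ uniform.

Partition the torus into cubes $Q=x_Q+H[0,1)^d$. Draw independent $g^Q\sim\Pi$, and set $f(x_Q+Hz)=Hg^Q(z)$. This target belongs to $\mathcal H^1$. Put $v^Q(z)=u(x_Q+Hz)/H$.

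The average number of design points per cube is $mH^d\le H^{-2}$. By (8) and the inequalities of Jensen and Markov, some cube $Q$ contains at most $4H^{-2}$ design points and satisfies
$$
\int\|\mathbb E_gv-g\|_1\,d\Pi(g)\le4\cdot4^{-J},\qquad \int\mathbb E_g\|\nabla v\|_1\,d\Pi(g)\le 8d\,b/\delta . \tag{13}
$$
Here $v=v^Q$, and $\mathbb E_g$ is expectation given $g^Q=g$, with the other cubes integrated out. In particular, $\mathbb E_0\|\nabla v\|_1\le Cb/\delta$.

Each level has prior probability at least $1/(2J)$. By (12), (13) and Markov's inequality, at every level at least half of the sign vectors satisfy
$$
\int_{-1}^1|\mathbb E_{\theta g}T-\theta|\,d\theta\le CJ2^{-J},\qquad \int_{-1}^1\mathbb E_{\theta g}|T|\,d\theta\le CJ^3, \tag{14}
$$
where $g=g_{j,\eta}$ and $T=T_{j,\eta}(v)$. Also $\mathbb E_0|T|\le CJ^2$.

**Step 5: analytic continuation.** We claim that (14) forces $\mathbb E_0|T|\gtrsim\log J$. The tool is the classical two-constants argument, which Lu [13] uses for a different bias–variance problem.

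Let $z_i$ be the rescaled design points in $Q$. Set $S=\sum_iHg(z_i)y_i$ and $N=\sum_iH^2g(z_i)^2$. Since $j\ge J/2$, we have $N\le C2^{-J}$. The function
$$
G(\zeta)=\mathbb E_0\big[T\exp(\zeta S-\zeta^2N/2)\big]
$$
is entire, because $T$ is square integrable. For real $\theta$ and $t$,
$$
G(\theta)=\mathbb E_{\theta g}T,\qquad |G(\theta+it)|\le e^{t^2N/2}\,\mathbb E_{\theta g}|T|.
$$
Put $\tau=(\log J)/\pi$. For large $J$, the exponential factor is at most $2$ when $0\le t\le2\tau$.

Let $F(\zeta)=\int_0^\zeta(G(z)-z)\,dz$, and consider the rectangle $|\theta|\le1$, $0\le t\le2\tau$. Integrating first along the imaginary axis and then horizontally gives $|F|\le CJ^3$ throughout. On the bottom side, (14) gives $|F|\le CJ^32^{-J}$.

The harmonic function
$$
\omega(\theta,t)=\cos\frac{\pi\theta}2\cdot\frac{\sinh(\pi(2\tau-t)/2)}{\sinh(\pi\tau)}
$$
is at most $1$ on the bottom side and vanishes on the other three. Moreover,
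$$
\omega(0,\tau)=\frac1{2\cosh(\pi\tau/2)}\ge\frac1{2\sqrt J}.
$$
The maximum principle for the subharmonic function $\log|F|+\omega J\log2$ gives $|F(i\tau)|\le CJ^32^{-\sqrt J/2}\le1$ for large $J$. But
$$
F(i\tau)=\frac{\tau^2}2+i\int_0^\tau G(it)\,dt.
$$
Thus $\tau^2/2-1\le2\tau\,\mathbb E_0|T|$, which proves the claim.

If $d=1$, then (12) gives $b/\delta\gtrsim\mathbb E_0\|\nabla v\|_1\gtrsim\log J$. If $d\ge2$, Cauchy–Schwarz over the signs gives
$$
\operatorname*{avg}_\eta|T_{j,\eta}(v)|\le c_2^{-1}2^j\Big(\sum_I\langle v,\psi_I\rangle^2\Big)^{1/2}.
$$
By Lemma 1,
$$
b/\delta\gtrsim\mathbb E_0\|\nabla v\|_1\gtrsim\sum_{J/2\le j\le J}\operatorname*{avg}_\eta\mathbb E_0|T_{j,\eta}(v)|\gtrsim J\log J .
$$
In both cases $b\gtrsim\rho$. ∎

### 6.3 Proof of Theorem 4(b)

Changing $V$ by a constant factor changes $\Psi(V)$ by at most a constant factor. It therefore suffices to obtain clean variance $CV$, and then run Algorithm 1 with budget $V/C$.

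If $h\ge1$, the zero predictor works. Otherwise $\Psi(V)<1$, and the definitions give
$$
h\ge\max\{1/n,\ \delta,\ (mV)^{-1/d}\},\quad \Lambda\ge\max\{1,\ h^{s-1},\ \rho/\delta\},\quad X=\frac1{mh^{d+2}\Lambda^2}\le\frac L{C_*^\kappa}. \tag{15}
$$
The constants in Steps 1–3 do not depend on $C_*$.

**Step 1: the linear estimators.** Write $f_t=\mathbb E\tilde f_t$. For $1/n\le t\le1$ and derivatives of order $|\alpha|\le1$,
$$
\|f_t-f\|_\infty\le Ct^s,\qquad \operatorname{Var}\partial^\alpha\tilde f_t(x)\le\frac C{mt^{d+2|\alpha|}}. \tag{16}
$$
To see this, note that $K_t$ is the periodization of a dilated Schwartz function. Hence $\|\partial^\alpha K_t\|_\infty\le Ct^{-d-|\alpha|}$ and $m^{-1}\sum_i|\partial^\alpha K_t(x-x_i)|\le Ct^{-|\alpha|}$. These give the variance bound and show that $f\mapsto f_t$ is uniformly bounded in sup norm.

This map fixes $K_{2t}*f$, because grid quadrature is exact for frequencies below $n$. The Schwartz function has integral $1$ and vanishing higher moments, so Taylor's formula gives $\|K_{2t}*f-f\|_\infty\le Ct^s$. This proves (16).

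For $t'=2^it\le1$ and a suitable $C_0$, we also have
$$
\|\nabla(f_t-f_{t'})\|_\infty\le C_0\max\{t^{s-1},(t')^{s-1}\},\qquad \|\nabla f_t\|_\infty\le C_0\max\{1,t^{s-1}\}. \tag{17}
$$
For $s\ne1$, Bernstein's inequality and (16) give $\|\nabla(f_t-f_{2t})\|_\infty\le Ct^{s-1}$. Sum over dyadic scales, noting that $f_t$ is constant for $t\ge1/2$. For $s=1$, apply Bernstein's inequality to $f_t-K_t*f$ and use $\|\nabla(K_t*f)\|_\infty\le C$.

We will prove that, uniformly in $x$ and $f$,
$$
|\bar f(x)-f(x)|\le Ch^s,\qquad \mathbb E|\nabla\hat f(x)|\le C\Lambda,\qquad \operatorname{Var}\hat f(x)\le CV. \tag{18}
$$
If $X\le1$, these follow from (15)–(17). In Steps 2 and 3 assume $X>1$.

**Step 2: the bands.** We have
$$
t_J\asymp(m\Lambda^2)^{-1/(d+2)},\qquad t_J\le\min\{hX,\ m^{-1/(d+2)}\}.
$$
By (15), it follows that $J\lesssim\min\{\ell,\log m\}$.

Fix a band and put $P=K_{t_j/2}-K_{2t_{j'}}$. It has mean zero, and its Fourier coefficients equal $1$ on the spectrum of $f_{t_j}-f_{t_{j'}}$. Consequently
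$$
\sum_lR_l*\mathbb EW_l=f_{t_j}-f_{t_{j'}},\qquad \|R\|_1\le Ct_{j'},\qquad \|\nabla R\|_1\le C. \tag{19}
$$
For the norm bounds, write $P$ as a dyadic sum of terms $K_t-K_{2t}$. Their multipliers are dilates of one smooth function with compact support away from $0$. So $\nabla\Delta^{-1}(K_t-K_{2t})$ has $L^1$ norm at most $Ct$, and its gradient has $L^1$ norm at most $C$. Summing bounds $\|R\|_1$. For $d\ge2$ there are only three terms, which bounds $\|\nabla R\|_1$. For $d=1$ we use $R'=P$ instead.

By (17), each $W_l(x)$ is Gaussian with a mean $\theta$ satisfying $|\theta|\le A\le a$. The exponential in Algorithm 1 is the usual unbiased estimator of $e^{\lambda\theta/a}$. It is positive, and its $L^2$ norm is $\exp(\lambda\theta/a+\lambda^2\sigma_l^2/(2a^2))$.

By (15) and (16), $\sigma_l^2\le C\Lambda^2X8^{-j}$. Since $a\ge2^{-j}\Lambda$ and $q\le C(j+2)^2$, we get $q^2\sigma_l^2/a^2\le CX$. Thus (7) yields
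$$
|\mathbb E\Gamma_l-\mathbb EW_l|\le CAe^{-q},\qquad \mathbb E|\Gamma_l|\le Ca\log q,\qquad (\mathbb E\Gamma_l^2)^{1/2}\le Ce^{CX}a\log q. \tag{20}
$$

We next show that
$$
\sum_{\text{bands}}a\log q\le C\Lambda . \tag{21}
$$
The part $\Lambda\sum2^{-j}\log q$ is at most $C\Lambda$, since $q\le C(j+2)^2$. For $\sum A\log q$ there are four cases.

- If $s<1$, then $A\le C\Lambda2^{-(1-s)j}$, and the series converges.
- If $s>1$, then $A\le Cm^{-(s-1)/(d+2)}$ and $J\lesssim\log m$. The sum is bounded by a constant, and $\Lambda\ge1$.
- If $s=1$ and $d\ge2$, the sum is at most $CJ\log(J+2)\lesssim\rho/\delta\le\Lambda$.
- If $s=d=1$, then $\log j'$ at least doubles from one band to the next, except possibly at the last band. The sum is at most $C\log(J+2)\lesssim\rho/\delta\le\Lambda$.

**Step 3: proof of (18).** By (19) and (20),
$$
\|\bar f-f_h\|_\infty\le C\sum_{\text{bands}}t_{j'}Ae^{-q}\le Ch^s\sum_{j'\ge1}2^{(s+1)j'}e^{-(s+2)j'}\le Ch^s .
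$$
With (16), this is the first bound.

The size of $t_J$, together with (15)–(17), gives $\mathbb E|\nabla\tilde f_{t_J}(x)|\le C\Lambda$. By (19)–(21), the bands add at most $C\Lambda$. This is the second bound.

Finally, Minkowski's inequality gives
$$
\sqrt{\operatorname{Var}\hat f(x)}\le C(mh^d)^{-1/2}+Ct_J\Lambda e^{CX}\le Ch\Lambda Xe^{CX}.
$$
Since $h<h_0$, we have $h\Lambda\le h_0^{s+1}/\delta=\sqrt{V_0}$. Hence $\operatorname{Var}\hat f(x)\le CV_0e^{C_1X}$ for some constant $C_1$.

Fix $C_*$ so that $C_*^\kappa\ge\max\{2,C_1\}$. Then (15) gives $e^{C_1X}\le e+V/V_0$. It also gives $L>2$, so $V\ge V_0$. The third bound follows.

**Step 4: arbitrary attacks.** In both cases $\hat f$ is a trigonometric polynomial with frequencies $\|k\|_\infty\le1/h$. Every such polynomial $p$ equals $K_{h/4}*p$. Therefore
$$
\sup_{z\in\mathbb B}|p(x+z)|\le(K^\sharp*|p|)(x),\qquad\text{where }K^\sharp(x)=\sup_{z\in\mathbb B}|K_{h/4}(x+z)|.
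$$
Since $\delta\le h$, Schwartz decay gives $\|K^\sharp\|_1\le C$. Apply this to the partial derivatives of $\hat f$ and to $\hat f-\bar f$. By (18), every attack satisfies
$$
|\mathbb EZ-f(x)|\le C(h^s+\delta\Lambda)\le C\Psi(V),
$$
$$
\sqrt{\operatorname{Var}Z}\le\big(\mathbb E(Z-\bar f(x))^2\big)^{1/2}\le C\sqrt V+C\delta\|\nabla\bar f\|_\infty .
$$
If $X\le1$, the last term is at most $C\delta^{s\wedge1}$, by (17) and $h\ge\delta$. If $X>1$, it is at most $C\delta\Lambda\le Ch\Lambda\le C\sqrt V$. Squaring and integrating over $x$ completes the proof. ∎

### 6.4 Proofs of Corollaries IV and V

For the lower bound in Corollary IV, Step 2 of Section 6.2 and inequality (10) with $t=0$ use only constant attacks. For the upper bound, take $\tilde f_h$ with $h=\max\{1/n,C(mV)^{-1/d}\}$, or the zero predictor if $h>1$. By (16), the clean variance of $\tilde f_h$ is at most $V$, and
$$
|f_h(x+\beta(x))-f(x)|\le C(h^s+\delta^{s\wedge1}).
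$$

In Corollary V, (6) is (11) with $h^s\asymp b$. For a linear learner $T_Q$ is Gaussian, so $\sqrt{\operatorname{Var}T_Q}\le\sqrt{\pi/2}\,\mathbb E|T_Q|$. In the derivation of (10) with $t=0$, we may then replace $\sqrt V$ by $Chb/\delta$. This gives $h\gtrsim h_0$, and hence $b\gtrsim h_0^s$. ∎

## References

[1] H. Aboutalebi, M. J. Shafiee, M. Karg, C. Scharfenberger and A. Wong. Vulnerability under adversarial machine learning: Bias or variance? arXiv:2008.00138, 2020.

[2] R. J. Aumann. Integrals of set-valued functions. *J. Math. Anal. Appl.* 12, 1965.

[3] J.-P. Aubin and H. Frankowska. *Set-Valued Analysis*. Birkhäuser, 1990.

[4] A. Derumigny and J. Schmidt-Hieber. On lower bounds for the bias-variance trade-off. *Ann. Statist.* 51, 2023.

[5] L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992. (Chapter 5 contains the coarea formula and the isoperimetric and Poincaré inequalities used in Lemma 1.)

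[6] C. Gartland and M. Ostrovskii. Lower estimates for $L_1$-distortion of transportation cost spaces. arXiv:2602.14852, 2026.

[7] C. Gartland, M. Ostrovskii, Y. Rabani and R. Young. $L_1$-distortion of earth mover distances and transportation cost spaces on high dimensional grids. arXiv:2602.19434, 2026.

[8] S. Geman, E. Bienenstock and R. Doursat. Neural networks and the bias/variance dilemma. *Neural Computation* 4, 1992.

[9] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.

[10] I. Goodfellow, J. Shlens and C. Szegedy. Explaining and harnessing adversarial examples. *ICLR*, 2015.

[11] T. Heskes. Bias/variance decompositions for likelihood-based estimators. *Neural Computation* 10, 1998.

[12] M. G. Low. Bias-variance tradeoffs in functional estimation problems. *Ann. Statist.* 23, 1995.

[13] J. Lu. Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875, 2026.

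[14] A. Madry, A. Makelov, L. Schmidt, D. Tsipras and A. Vladu. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.

[15] J. Peng and Y. Yang. Adversarial learning for nonparametric regression: Minimax rate and adaptive estimation. arXiv:2506.01267, 2025.

[16] J. Peng and Y. Yang. On damage of interpolation to adversarial robustness in regression. arXiv:2601.16070, 2026.

[17] C. Szegedy et al. Intriguing properties of neural networks. *ICLR*, 2014.

[18] Y. Yu, Z. Yang, E. Dobriban, J. Steinhardt and Y. Ma. Understanding generalization in adversarial training via the bias-variance decomposition. arXiv:2103.09947, 2021.
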